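# Local Inference of Networked Epidemics with Bipartite Hidden Moral Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian filtering of the stochastic discrete-time SIS epidemic when only some nodes are observed and the rates are set by feedback. Exact filtering is known to be easy when the unobserved nodes span no edge of the moralized spreading graph. We show that approximate filtering remains tractable when they span a bipartite subgraph, and that each unobserved node may be replaced by a homogeneous group. We assume that the groups have bounded size and out-degree, start independently, update monotonically, and are subcritical in isolation. No weak-coupling condition is needed. A local filter then attains error $\varepsilon$ at every time and under every admissible feedback law, using $\exp(\mathrm{poly}(1/\varepsilon))$ operations per node and step. The error is averaged over unobserved nodes and over data generated by the model. The proof rests on a transport–entropy inequality for the posterior, which takes the place of conditional independence. If "bipartite" is weakened to "three-colorable," the same task requires exponential time, provided exponentially hard local one-way functions exist.

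## I. Introduction

Feedback control of a networked epidemic requires an estimate of the infections that cannot be seen. The exact estimate is a distribution on exponentially many states, so it matters which sets of observed nodes make it computable.

Watkins, Nowzari and Pappas [1] gave a structural answer for the Susceptible-Infected-Susceptible (SIS) process. The unobserved states are conditionally independent, for all choices of rates, exactly when the observed nodes form a vertex cover of the moralized spreading graph. This yields an exact filter and a rolling horizon controller. The condition can require nearly every node to be observed, and they asked what approximate inference can achieve when it fails.

Existing dimension-free guarantees for local inference rely on weak interactions or on geometry. Rebeschini and van Handel [2] and Rimella and Whiteley [3] bound the error at each site, uniformly in time, under parameter conditions that force correlations to decay. El Alaoui and Montanari [4] allow strong interactions in static problems, but need an amenable graph and a small fraction of revealed labels. They also show that local inference can fail on random regular graphs. The posteriors studied here are log-supermodular. For worst-case inputs this class includes counting bipartite independent sets, for which Liu and Yin [5] recently obtained an approximation in time $\exp(\widetilde O(n^{1/3}))$.

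**Statement of Contributions.** The condition of [1] says that the unobserved part of the moralized graph can be properly colored with one color. Under assumptions (A1)–(A3) of Section II, we show that the guarantee of tractable approximate inference extends to two colors and, under a cryptographic hypothesis, no further.

1. With two colors, the exact filter satisfies, on average over the data, a transport–entropy inequality of the kind known for product measures (Theorem 1).
2. With two colors, a finite-memory local filter attains any prescribed average accuracy in linear time per step (Theorem 2). The graph may be an expander, and the rates from unobserved to observed nodes are unrestricted.
3. With three colors, some fixed accuracy requires exponential time, if exponentially hard local one-way functions exist (Theorem 3).

Section V applies the filter to the controller of [1]. The dependence of the running time on the accuracy is severe, so these results classify observer sets and do not yet give a practical algorithm.

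### A. Notation

Logarithms are natural. We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy, and a random variable inside $D$ stands for its law. For laws on integer vectors, $W(Q,Q')$ is the minimum of $\mathbb E\|Z-Z'\|_1$ over all couplings.

On a product of totally ordered sets, $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A nonnegative function $\psi$ is *log-supermodular* if
$$\psi(z\vee z')\,\psi(z\wedge z')\ge\psi(z)\,\psi(z').$$
Products of such functions are log-supermodular, and so are their marginals [6]. The *oscillation* of a function is its maximum minus its minimum.

## II. Modeling and Problem Statement

The process evolves on a directed graph $G=(V,E)$ with $n$ nodes. The state $X_i(t)$ is $1$ if node $i$ is infected and $0$ otherwise. Given the current states and rates, nodes update independently. An infected node $i$ heals with probability $\delta_i(t)$, and a healthy one becomes infected with probability
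$$1-\prod_j\big(1-\beta_{ji}(t)X_j(t)\big),$$
where $\beta_{ji}=0$ for $(j,i)\notin E$.

The controller sees $Y(t)=(X_k(t))_{k\in\mathcal O}$. The set $U=V\setminus\mathcal O$ is unobserved, and $m=|U|$. The information $\mathcal I_t$ consists of $Y(0),\dots,Y(t)$ and the rates used before time $t$. A *policy* selects the rates at time $t$ from $\mathcal I_t$ and private random bits.

**Definition 1 (Cells and Hidden Moral Graph).** We take $U$ to be partitioned into *cells*, with no edge of $G$ between different cells. The rates treat the members of a cell $C$ alike: for distinct $i,j\in C$ and $k\in\mathcal O$,
$$\delta_i=\delta_C,\qquad \beta_{ij}=\beta_C,\qquad \beta_{ik}=\beta_{Ck},\qquad \beta_{ki}=\beta_{kC}.$$
The *hidden moral graph* $\mathcal M$ has the cells as vertices, and joins two cells when they share an observed out-neighbor.

When the cells are single nodes, the symmetry requirement is empty, and $\mathcal M$ is the subgraph that the moralized graph induces on $U$. The condition of [1] is that the cells are single nodes and $\mathcal M$ has no edges.

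Let $Z_C(t)$ be the number of infected nodes in $C$. Then $(Y,Z)$ is a controlled Markov chain. We fix integers $N,\Delta\ge1$ and any $\kappa\in(0,1)$, and assume the following.

- **(A1)** Each cell has at most $N$ nodes and at most $\Delta$ observed out-neighbors. The vector $Y(0)$ is fixed, and the counts $Z_C(0)$ are independent with known laws $p_C$.
- **(A2)** At all times, $\delta_C-(|C|-1)\beta_C\ge\kappa$ for every cell.
- **(A3)** At all times, $\delta_i+\sum_j\beta_{ji}\le1$ for every $i\in U$.

Rates and policies obeying these conditions are *admissible*. Assumption (A2) makes an isolated cell subcritical, and for a single node it reads $\delta_i\ge\kappa$. The network as a whole may be endemic. Assumption (A3) makes the update monotone, and holds when a continuous-time model is discretized with a small step. The exact results of [1] need neither assumption.

Our task is to approximate the *exact filter* $\mu_t$, the law of $Z(t)$ given $\mathcal I_t$. Outside Section IV, implied constants depend only on $N,\Delta,\kappa$.

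For an example, take any $\Delta$-regular bipartite graph. Replace each vertex by a clique of $N$ unobserved nodes, and each edge by an observed node adjacent to both cliques. Then $\mathcal M$ is bipartite, and a fraction $\Delta/(2N+\Delta)$ of the nodes is observed. A vertex cover of the moralized graph must contain at least $N-1$ nodes of every clique.

## III. Observing the SIS Process with Two Colors

Throughout this section $\mathcal M$ is bipartite. Choose signs $\sigma_C=\pm1$ that differ on adjacent cells. We order the values of $Z_C$ in the usual way if $\sigma_C=1$, and in reverse otherwise. Since $\mathcal M$ has no triangle, each observed node has in-neighbors in at most two cells.

### A. A Reference Process for Inference

Conditioning on the policy's private bits does not change $\mu_t$ as a function of $\mathcal I_t$. Our bounds survive averaging over these bits, by Jensen's inequality. We may therefore assume that the rates at time $s$ are a function of $Y(\le s)$, defined and admissible for every observation sequence.

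To treat early times in the same way as later ones, we extend the process to the past. Put $Y(s)=Y(0)$ for $s<0$, and let the vectors $Z(s)$, $s\le0$, be independent with law $\prod_Cp_C$.

For $\eta\in[0,1/4]$, the *reference dynamics* modify each step $s\to s+1$ with $s\ge0$ in two ways.

- If an unobserved node would be infected at time $s+1$ with probability $p$, we replace $p$ by $\eta+(1-2\eta)p$.
- A healthy observed node $k$ with an unobserved in-neighbor stays healthy with probability $h=q\prod_C(1-\beta_{Ck})^{Z_C}$, where $q$ is determined by the observations. We replace $h$ by
$$\hat h=(1-\eta)\,q\prod_C\max(1-\beta_{Ck},\eta)^{Z_C}.$$

Let $K_{C,s}$ be the resulting transition kernel of the count in $C$. For $s<0$, let $K_{C,s}(z,\cdot)$ be $(1-\eta)p_C$ plus $\eta$ times the uniform law.

Each modification retains at least a fraction $1-\eta$ of the probability of every outcome. For the outcome that $k$ becomes infected, this holds because either $\hat h\le\eta$ or $\hat h\le h$. At most $(\Delta+1)m$ updates are modified. Hence the one-step likelihood ratio of the true dynamics to the reference dynamics is at most $e^\rho$, where
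$$\rho=2(\Delta+1)\eta m. \tag{1}$$

Fix a window $[a,b]$ and a law $\nu$ on counts, which may depend on $Y(\le a)$. Let $P$ be the true law of $(Y(\le b),Z(a),\dots,Z(b))$. Define $\hat P$ by drawing $Y(\le a)$ from its true law, drawing $Z(a)$ from $\nu$, and then running the reference dynamics under the same policy. The chain rule gives
$$D(P\|\hat P)\le\mathcal D:=\mathbb E D(\mu_a\|\nu)+\rho(b-a). \tag{2}$$
Unless indicated otherwise, expectations use the true law of the observations.

Let $\pi$ and $\hat\pi$ be the laws of the path $(Z(a),\dots,Z(b))$ given $Y(\le b)$, under $P$ and $\hat P$ respectively. Then
$$\hat\pi(z)\propto\nu(z(a))\prod_{s=a}^{b-1}\Big[\prod_CK_{C,s}\big(z_C(s),z_C(s+1)\big)\prod_{k\in\mathcal O}\psi_{k,s}(z(s))\Big], \tag{3}$$
where $\psi_{k,s}$ is the reference probability of the transition observed at $k$.

**Lemma 1 (Structure of the Factors).** *For every observation sequence of positive true probability:*

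1. *Each $K_{C,s}$ and $\psi_{k,s}$ is log-supermodular in the signed order.*
2. *The mean $\varphi_{C,s}(z)$ of $K_{C,s}(z,\cdot)$ is $(1-\kappa)$-Lipschitz in $z$.*
3. *If $\eta>0$, these factors are positive, and their logarithms have oscillation $O(\log(1/\eta))$.*

*Proof.* The case $s<0$ is immediate. By continuity it suffices to treat $\eta>0$.

The law $K_{C,s}(z,\cdot)$ is that of a sum of independent Bernoulli variables. Before modification, $z$ of them have parameter $1-\delta_C$. The others have parameter $\alpha(z)=1-q'(1-\beta_C)^z$, where $q'$ is determined by the observations. By (A3), $\alpha(z)\le1-\delta_C$ for $z<|C|$. Thus no parameter decreases when $z$ increases by one.

Raise the parameters one at a time, say from $p$ to $p'$. The law $r$ of the sum of the other variables is log-concave, so $r(y-1)/r(y)$ is nondecreasing in $y$. Therefore so is
$$\frac{(1-p')r(y)+p'r(y-1)}{(1-p)r(y)+p\,r(y-1)}.$$
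It follows that $K_{C,s}(z+1,y)/K_{C,s}(z,y)$ is nondecreasing in $y$. This is log-supermodularity, and it persists when both orders are reversed.

The factor $\psi_{k,s}$ is constant, or equals $\hat h$, or equals $1-\hat h$. The function $\hat h$ is a product of functions of single counts, which is log-supermodular in any order. If $1-\hat h$ involves two cells, it has the form $1-uv$, with $u$ and $v$ nonincreasing in the two counts. For $u\ge u'$ and $v\ge v'$,
$$(1-uv')(1-u'v)-(1-uv)(1-u'v')=(u-u')(v-v')\ge0.$$
The two cells have opposite signs, so this is the required inequality.

For the second claim, $\varphi_{C,s}(z+1)-\varphi_{C,s}(z)$ equals
$$(1-2\eta)\big[1-\delta_C-\alpha(z)+(|C|-z-1)(\alpha(z+1)-\alpha(z))\big].$$
Since $0\le\alpha(z+1)-\alpha(z)\le\beta_C$, this lies in $[0,1-\kappa]$ by (A2) and (A3).

For the third, $K_{C,s}\ge\eta^N$ and $1-\hat h\ge\eta$. If $k$ was seen to stay healthy, then $q>0$, and $\log\hat h$ has oscillation at most $2N\log(1/\eta)$. ∎

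### B. A Substitute for Conditional Independence

Closeness in relative entropy does not generally imply closeness of marginals. The positive phase of a low-temperature Ising model is within relative entropy about $\log2$ of the symmetric mixture, yet all its marginals differ. Marton's inequality [7] excludes this behavior for product measures. Our first result excludes it, on average, for the SIS filter.

**Theorem 1 (Transport Inequality for the Filter).** *Assume (A1)–(A3), and let $\mathcal M$ be bipartite. For every admissible policy, every time $t$, and every law $Q$ on counts chosen as a function of $\mathcal I_t$,*
$$\mathbb E\,W(Q,\mu_t)\le\sqrt{\frac{Nm}{\kappa}\,\mathbb E\,D(Q\|\mu_t)}.$$

The idea is as follows. If two distant paths both explain the data well, then so do their maximum and minimum. These differ in a fixed signed sum of counts. That sum is controlled by a martingale of the unconditioned process, so the difference must be small.

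We first need an entropic form of the four functions theorem. The coupling approach to that theorem is due to Gozlan, Roberto, Samson and Tetali [8].

**Lemma 2 (Lattice Coupling).** *Let $\hat\pi$ be a log-supermodular law on a finite product of finite totally ordered sets. Any laws $Q,Q'$ have a coupling $(Z,Z')$ with*
$$D(Z\vee Z'\|\hat\pi)+D(Z\wedge Z'\|\hat\pi)\le D(Q\|\hat\pi)+D(Q'\|\hat\pi).$$

*Proof.* Assume that the right side is finite. Generate $Z_j$ and $Z'_j$ from their conditional laws given their own earlier coordinates, applying both quantile functions to one fresh uniform variable $\omega_j$.

Given $\omega_{<j}$, let $F,F'$ be the two distribution functions. The maximum and minimum of $Z_j,Z'_j$ have distribution functions $\min(F,F')$ and $\max(F,F')$. At each value, their two masses have the same sum as the original two masses and lie between them. Concavity of $-x\log x$ gives
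$$H(Z_j\vee Z_j'\mid\omega_{<j})+H(Z_j\wedge Z_j'\mid\omega_{<j})\ge H(Z_j\mid Z_{<j})+H(Z_j'\mid Z'_{<j}).$$
The earlier coordinates of $Z\vee Z'$ and $Z\wedge Z'$ are functions of $\omega_{<j}$. Summing over $j$ therefore yields $H(Z\vee Z')+H(Z\wedge Z')\ge H(Z)+H(Z')$. Adding the expected supermodular inequality for $\log\hat\pi$ proves the claim. ∎

**Lemma 3 (Transport on a Window).** *Suppose $\nu$ is log-supermodular. Let $Q$ be a law on paths that depends on $Y(\le b)$. There is a coupling $(Z,Z')$ of $\pi$ and $Q$ such that the numbers $d_s=\mathbb E\|Z(s)-Z'(s)\|_1$ satisfy, for all constants $w_s\ge0$,*
$$\sum_{s=a+1}^bw_s\big(d_s-(1-\kappa)d_{s-1}\big)\le\sqrt{Nm\Big(\sum_sw_s^2\Big)\big(2\mathcal D+\mathbb E D(Q\|\hat\pi)\big)}. \tag{4}$$

*Proof.* For each observation sequence, use the coupling of Lemma 2. This is possible by (3) and Lemma 1. Let $R^+$ and $R^-$ be the joint laws of $(Y,Z\vee Z')$ and $(Y,Z\wedge Z')$. By the chain rule and (2),
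$$\begin{aligned}D(R^+\|\hat P)+D(R^-\|\hat P)&\le2D(P_Y\|\hat P_Y)+\mathbb E D(\pi\|\hat\pi)+\mathbb E D(Q\|\hat\pi)\\&\le2\mathcal D+\mathbb E D(Q\|\hat\pi).\end{aligned} \tag{5}$$

Consider the following function of the observations and the path:
$$S=\sum_{s=a+1}^bw_s\sum_C\sigma_C\Big(z_C(s)-\varphi_{C,s-1}\big(z_C(s-1)\big)\Big).$$
Under $\hat P$, given the entire past, the terms at time $s$ are independent, centered, and have ranges of length at most $w_s|C|$. Put $v=Nm\sum_sw_s^2$. Hoeffding's lemma gives $\mathbb E_{\hat P}e^{\theta S}\le e^{\theta^2v/8}$ for all real $\theta$.

For any law $R$, the variational formula for relative entropy now gives $\theta\,\mathbb E_RS\le D(R\|\hat P)+\theta^2v/8$. Optimizing over $\theta$ yields $|\mathbb E_RS|\le\sqrt{vD(R\|\hat P)/2}$. By (5) and the Cauchy–Schwarz inequality, $\mathbb E_{R^+}S-\mathbb E_{R^-}S$ is at most the right side of (4).

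In the signed order, $\sigma_C\big((Z\vee Z')_C-(Z\wedge Z')_C\big)=|Z_C-Z'_C|$ at each time. The Lipschitz bound of Lemma 1 then shows that the same difference is at least the left side of (4). ∎

With $w_s=(1-\kappa)^{b-s}$, the left side of (4) telescopes to $d_b-(1-\kappa)^{b-a}d_a$, and $\sum_sw_s^2\le1/\kappa$. Since $d_a\le m$, the marginal $Q_b$ at time $b$ satisfies
$$\mathbb E W(Q_b,\mu_b)\le(1-\kappa)^{b-a}m+\sqrt{\frac{Nm}{\kappa}\big(2\mathcal D+\mathbb E D(Q\|\hat\pi)\big)}. \tag{6}$$

*Proof of Theorem 1.* Assume that the right side is finite. Take $\eta=0$, $b=t$, $a<0$ and $\nu=\mu_a=\prod_Cp_C$. Then $\hat\pi=\pi$ and $\mathcal D=0$. Extend $Q$ to paths using the true conditional law of the earlier counts given $Z(t)$ and $\mathcal I_t$. The extension has relative entropy $D(Q\|\mu_t)$ with respect to $\pi$. Apply (6) and let $a\to-\infty$. ∎

### C. Local Inference of the Conditional SIS Process

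We count arithmetic operations, logarithms and random draws at unit cost, and allow cells to share random numbers. The *data at a cell* are the observations, rates and initial law that determine the factors $K$ and $\psi$ involving it.

**Theorem 2 (Local, Time-Uniform Inference).** *Assume (A1)–(A3), and let $\mathcal M$ be bipartite with a given two-coloring. For every $\varepsilon\in(0,1)$ there is a randomized filter whose output $\hat Z(t)$ has a conditional law $Q_t$, given $\mathcal I_t$, satisfying*
$$\sup_{t\ge0}\ \mathbb E\,W(Q_t,\mu_t)\le\varepsilon m$$
*under every admissible policy. Each $\hat Z_C(t)$ is computed in $\exp(O(\varepsilon^{-15}))$ operations. It uses only the data of the last $O(\varepsilon^{-5})$ steps at cells within distance $O(\varepsilon^{-15})$ of $C$ in $\mathcal M$.*

In particular, the average of $\lceil\varepsilon^{-2}\rceil$ independent outputs estimates the vector $\mathbb E[Z(t)\mid\mathcal I_t]$ with expected $\ell_1$ error at most $2\varepsilon m$.

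The proof has three parts. We show that the distant past can be discarded, sample the remaining window locally, and then apply (6). Fix an integer $L\ge2$ and put $\eta=L^{-2}$, so that $\rho=O(m/L^2)$.

#### Discarding the Distant Past

**Lemma 4.** *Start the reference process at time $u$ from the uniform law. Let $\hat\mu_v$ be its filter at time $v=u+L$. Then*
$$\mathbb E D(\mu_v\|\hat\mu_v)=O\big(m\log L/\sqrt L\big).$$

*Proof.* Use the window $[u,v]$. There are at most $2^m$ count vectors, so $\mathcal D\le m\log2+\rho L=O(m)$. Apply Lemma 3 with $Q=\hat\pi$ and $w_s=1$ to get
$$\kappa\sum_{s=u}^{v-1}d_s\le m+O(m\sqrt L).$$
Hence some deterministic $s\in[u,v-1]$ has $d_s=O(m/\sqrt L)$.

Let $\pi^z$ and $\hat\pi^z$ be the laws of $Z(v)$ given $Z(s)=z$, under $\pi$ and $\hat\pi$. By (3), the conditional law of the later path under $\hat\pi$ is proportional to $\prod_CK_{C,s}(z_C,z_C(s+1))$ times a function that does not involve $z$. The third part of Lemma 1 therefore gives the pointwise bound
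$$\big|\log\hat\pi^z-\log\hat\pi^{z'}\big|\le O(\log L)\,\|z-z'\|_1.$$

Given the observations, $\mu_v$ is the average of $\pi^{Z(s)}$ over the coupling, and $\hat\mu_v$ is the average of $\hat\pi^{Z'(s)}$. Joint convexity of relative entropy gives
$$\mathbb E D(\mu_v\|\hat\mu_v)\le\mathbb E D\big(\pi^{Z(s)}\|\hat\pi^{Z(s)}\big)+O(\log L)\,d_s.$$
Given $Y(\le s)$ and $Z(s)$, the true and reference laws of the remaining trajectory have relative entropy at most $\rho L$, by (1). The chain rule bounds the first term above by the same quantity, which is $O(m/L)$. ∎

#### Sampling a Window Locally

The next lemma assembles known tools, and no novelty is claimed for it. They are the sequential Gumbel representation of a partition function [9], the Lovász extension [10], [11], and recursive evaluation of stochastic gradient iterates for multistage convex programs [12].

**Lemma 5.** *Let $\hat\pi$ be a law on $\prod_{j=1}^M\{0,\dots,N_j\}$, with $N_j\le N$, proportional to a product of positive log-supermodular factors. Suppose that each factor involves at most two coordinates, each coordinate occurs in at most $\Delta+2$ factors, and the logarithm of each factor has oscillation at most $\lambda$, where $\lambda\ge1$.*

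*For every integer $J\ge1$ there is a random vector $\hat Z$ with $D(\hat Z\|\hat\pi)=O(M\lambda/\sqrt J)$. Each coordinate of $\hat Z$ is computed in $e^{O(J)}$ operations from the factors within distance $J$.*

*Proof.* Write $\hat\pi\propto e^{-F}$, where $F$ is the sum of the negative logarithms of the factors. Let $\Gamma=(\Gamma_j(a))$ be an array of independent standard Gumbel variables, shifted to have mean zero. For any probability vector $q$, the maximum over $a$ of $\Gamma_j(a)+\log q(a)$ has mean zero, and the maximizer has law $q$.

Call a random vector $z$ *adapted* if each $z_j$ is a function of $\Gamma_{\le j}$ and of a random seed independent of $\Gamma$. Let $q$ be the law of $z_j$ given the seed and $\Gamma_{<j}$. Then $\mathbb E[\Gamma_j(z_j)+\log q(z_j)]\le0$, and so $\mathbb E\,\Gamma_j(z_j)\le H(z_j\mid z_{<j})$. Equality holds for
$$z_j^*=\arg\max_a\big[\Gamma_j(a)+\log\hat\pi(a\mid z^*_{<j})\big],$$
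and $z^*$ has law $\hat\pi$. Every adapted $z$ therefore satisfies
$$D(z\|\hat\pi)\le\mathbb E\Big[F(z)-\sum_j\Gamma_j(z_j)\Big]-\mathbb E\Big[F(z^*)-\sum_j\Gamma_j(z_j^*)\Big]. \tag{7}$$

We make the right side small by convex optimization. Let
$$\mathcal P_j=\{x_j:1\ge x_{j,1}\ge\dots\ge x_{j,N_j}\ge0\}.$$
For $x\in\prod_j\mathcal P_j$ and $\theta$ uniform on $(0,1]$, put $z_j(x,\theta)=\#\{a:x_{j,a}\ge\theta\}$. For an array $g$, define
$$c(x,g)=\mathbb E_\theta\Big[F(z(x,\theta))-\sum_jg_j(z_j(x,\theta))\Big].$$

Expand each term of $F$ in the indicators $\mathbf 1\{z_j\ge a\}$ and their products across two coordinates. The coefficient of a product is a mixed second difference, which is nonpositive by log-supermodularity. Averaging over $\theta$ turns an indicator into $x_{j,a}$ and a product into $\min(x_{j,a},x_{j',a'})$.

Thus $c$ is convex in $x$. Resolving ties in each minimum by a fixed rule gives a subgradient $\partial c$. Its block $\partial_jc$ depends only on $g_j$ and on $x$ at $j$ and its neighbors, and has norm $O(\lambda+\|g_j\|)$.

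Let $\Gamma^0,\dots,\Gamma^{J-1}$ be independent copies of $\Gamma$, and write $g^{[j,r]}=(g_{\le j},\Gamma^r_{>j})$. With $\alpha=1/(\lambda\sqrt J)$, define $x^0=0$ and
$$x_j^{r+1}(g)=\mathrm{Proj}_{\mathcal P_j}\Big[x_j^r(g)-\alpha\,\partial_jc\big(x^r(g^{[j,r]}),g^{[j,r]}\big)\Big]. \tag{8}$$
By induction, $x_j^r(g)$ depends on $g$ only through $g_{\le j}$. The same holds for $x^*_{j,a}=\mathbf 1\{z^*_j\ge a\}$.

Consequently, $x_j^r-x_j^*$ has the same value at $\Gamma$ and at $\Gamma^{[j,r]}$. Given $\Gamma^0,\dots,\Gamma^{r-1}$, these two arrays have the same law. At $g=\Gamma$, the expected inner product of the subgradient estimate in (8) with $x^r-x^*$ therefore equals
$$\mathbb E\big\langle\partial c(x^r(\Gamma),\Gamma),\,x^r(\Gamma)-x^*(\Gamma)\big\rangle.$$
By convexity this is at least $\mathrm{gap}_r:=\mathbb E[c(x^r(\Gamma),\Gamma)-c(x^*(\Gamma),\Gamma)]$.

Euclidean projection is nonexpansive, so $e_r=\mathbb E\|x^r(\Gamma)-x^*(\Gamma)\|_2^2$ obeys
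$$e_{r+1}\le e_r-2\alpha\,\mathrm{gap}_r+O(\alpha^2\lambda^2M).$$
Since $e_0\le NM$, the average of $\mathrm{gap}_r$ over $0\le r<J$ is $O(M\lambda/\sqrt J)$. Choose $r$ uniformly and output $\hat Z=z(x^r(\Gamma),\theta)$. This vector is adapted, so (7) gives the entropy bound.

Finally, one evaluation of (8) needs at most $\Delta+3$ evaluations at the preceding level, at $j$ and its neighbors. Each array in this recursion is described by at most $J$ splice points. Entries are drawn only when needed and are then reused. This gives the claimed cost and locality. ∎

#### Completing the Proof of Theorem 2

Put $u=t-2L$ and $v=t-L$. The filter applies Lemma 5 to (3) on the window $[u,t]$, with uniform initial law, and outputs the last time slice. Counts in cells with $\sigma_C=-1$ are relabeled as $|C|-z_C$ for this purpose. We have $M\le m(2L+1)$ and $\lambda=O(\log L)$. With $J=L^3$, the sampled path is within relative entropy $O(m\log L/\sqrt L)$ of (3).

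Now restrict both laws to $[v,t]$, which cannot increase their relative entropy. The restriction of (3) is the reference posterior for the window $[v,t]$ with $\nu=\hat\mu_v$. This $\nu$ is a marginal of a log-supermodular law, so it is log-supermodular. Lemma 4 gives $\mathcal D=O(m\log L/\sqrt L)$ for this window. Hence (6) yields
$$\mathbb E W(Q_t,\mu_t)\le(1-\kappa)^Lm+O\big(m\,L^{-1/4}\sqrt{\log L}\big).$$
Some $L=O(\varepsilon^{-5})$ makes this at most $\varepsilon m$. The cost and locality follow from Lemma 5 with $J=L^3$. ∎

**Remark 1 (Nearly Bipartite Graphs).** Suppose $\mathcal M$ becomes bipartite when at most $m/L^2$ observed nodes are no longer counted as shared out-neighbors. Let those nodes follow fair coin flips in the reference dynamics. Their factors become constant, and $\rho$ remains $O(m/L^2)$. Theorem 2 therefore tolerates $c\,\varepsilon^{10}m$ exceptional observed nodes, for a constant $c>0$.

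## IV. Hardness of Inference with Three Colors

We use the following hypothesis. Goldreich [13] proposed a candidate of this form, and Applebaum [14] studies the assumption of exponentially hard local one-way functions.

**Hypothesis (H).** There are constants $\ell$ and $c>0$ and, for all large $n_0$, a function $f$ from $n_0$ bits to at most $\ell n_0$ bits with the following properties. Each output reads at most $\ell$ inputs, and each input is read by at most $\ell$ outputs. For uniform $x$, no circuit of size at most $e^{cn_0}$ finds a preimage of $f(x)$ with probability at least $e^{-cn_0}$.

**Theorem 3 (Exponential Hardness).** *Assume (H). There are constants $\Delta,\kappa,\varepsilon,c'>0$ and an infinite family of networks and policies, satisfying (A1)–(A3) with $N=1$, such that:*

1. *Every node has at most two in-neighbors, and $\mathcal M$ has an explicit three-coloring.*
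2. *Every randomized circuit that maps $\mathcal I_4$ to numbers $\hat x_i\in[0,1]$ with*
$$\mathbb E\sum_{i\in U}\big|\hat x_i-\Pr(X_i(4)=1\mid\mathcal I_4)\big|\le\varepsilon m$$
*has size at least $e^{c'n}$.*

We build an epidemic whose observations reveal $f(x)$ and little else about a hidden uniform string $x$. Preparing small random states by repeated trials, and protecting bits by parities, follows an idea from linear optical computation [15]. The masked truth tables come from secure computation [16].

Fix a small rational $\gamma>0$ and put $k=\lceil\log_2(1/\gamma)\rceil$. In this section, constants in $O(\cdot)$ depend only on $\ell$.

#### Preparing Hidden Words

Unobserved nodes have no in-neighbors and heal with probability $\kappa$. We draw a healing coin for each of them at each step, whatever its state.

Each observed node is a *test*. It starts healthy, never heals, and has one or two unobserved in-neighbors. Its incoming rates are zero, except that the policy may *run* it once by setting them to one. It then reports whether some in-neighbor was infected.

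Given a nonempty $\Omega\subseteq\{0,1\}^h$, a *module* has unobserved nodes $A_{j,0},A_{j,1}$ for $j\le h$, and $B_\omega$ for $\omega\in\Omega$. It has tests on all pairs
$$\{A_{j,0},A_{j,1}\}\qquad\text{and}\qquad\{B_\omega,A_{j,\omega_j}\}.$$
Initially the nodes are infected independently, with odds $p$ for each $B$-node and $p^{|\Omega|+1}$ for each $A$-node. The module *passes* if all its tests are positive.

A state *encodes* $\omega$ if the infected nodes are exactly the $A_{j,\omega_j}$ and the $B_{\omega'}$ with $\omega'\ne\omega$. All encoding states pass and have equal probability. Any other passing state either has more than $h$ infected $A$-nodes, or has exactly $h$ and has every $B$-node infected. Its probability is thus at most $p$ times that of an encoding state. For small rational $p$, a passing module encodes a word with probability at least $1-\gamma$.

A *gadget* consists of enough independent copies of the module that one passes with probability at least $1-\gamma$. The first passing copy is *selected*, or the first copy if none passes. The gadget is *good* if its selected copy initially encodes a word and none of its healing coins succeeds in steps $0,1,2$.

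For small $\kappa$, a gadget is good with probability at least $1-3\gamma$. Given that it is good, and given its module test results, its word is uniform on $\Omega$.

#### Evaluating the Function

Call $e=(i,j)$ a *wire* if output $j$ of $f$ reads input $i$. We use one gadget for each input and one for each output.

- The words of input gadget $i$ consist of a bit $x_i$ and, for each wire $e$ at $i$, a string $u_e\in\{0,1\}^k$ of parity $x_i$.
- The words of output gadget $j$ consist of an arbitrary $v_e\in\{0,1\}^k$ for each wire $e$ at $j$, and the table $T(\xi)=f_j(r\oplus\xi)$. Here $r$ is the vector of parities of these $v_e$, and $\xi$ ranges over bit vectors of the same length.

The policy acts as follows. The stated interpretations hold when the gadgets involved are good.

*Step 0.* Run all module tests.

*Step 1.* For each wire $e$ and each of its $k$ positions, run two tests between the selected copies. They pair the $1$-node of that position in $u_e$ with the $0$-node in $v_e$, and the $0$-node in $u_e$ with the $1$-node in $v_e$. The results are equivalent to the integer vector $u_e-v_e$. Let $\xi_e$ be the parity of the number of positions with a negative test, so that $\xi_e=x_i\oplus r_e$.

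*Step 2.* In each selected output copy, test the $1$-node of the entry $T(\xi)$. The result is $f_j(x)$.

*Step 3.* Choose $a$ uniformly from $\{0,\dots,m-1\}$. Test each node of a uniformly random $a$-element subset of $U$ individually.

The graph contains the step 1 tests for every pair of copies along a wire, and two individual tests for each unobserved node. Only finitely many sets $\Omega$ occur. Hence $\Delta$ and $n/n_0$ are bounded in terms of $\ell$ and $\gamma$, independently of $\kappa$ and $\varepsilon$. The classes $\{A_{\cdot,0}\}$, $\{A_{\cdot,1}\}$ and $\{B_\cdot\}$ properly color $\mathcal M$.

#### Simulating the Observations

For an input gadget that is not good, define $x_i$ to be a fresh fair bit. Then $x$ is uniform. Put $y=f(x)$, $\tau=\mathcal I_3$ and $Z=Z(3)$.

A wire between good gadgets is *exposed* if $u_e$ and $v_e$ differ in every position. This has conditional probability $2^{-k}\le\gamma$, whatever $u_e$ is. An output is *spoiled* if one of its wires is exposed, or if its gadget or one of its input gadgets is not good.

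Let $\Lambda$ record which gadgets are not good, which wires are exposed, and the bits $x_i$ read by spoiled outputs. Writing zero for unrecorded bits, $\Lambda$ is a string of $O(n_0)$ bits, each equal to one with probability $O(\gamma)$.

We claim that $\tau$ can be sampled efficiently from its conditional law given $(y,\Lambda)$. To see this, condition on $(x,\Lambda)$. The histories of the gadgets that are not good, and the step 0 results of the good ones, are independent with laws that do not involve $x$. The other relevant variables are the strings $u_e,v_e$ of good gadgets. They are independent of the preceding variables and independent across wires.

For a spoiled output, $\Lambda$ supplies all its input bits, so its tests can be simulated directly. For any other output $j$, the step 2 result is $y_j$, and each $u_e-v_e$ has at least one zero. A difference vector with $b\ge1$ zeros arises from exactly $2^{b-1}$ pairs $(u_e,v_e)$ with a prescribed parity of $u_e$. Its law therefore does not depend on $x_i$. This proves the claim, using $O(n_0)$ draws from fixed finite distributions.

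#### Inverting the Function

Suppose a circuit has the stated accuracy, and put $\zeta=(\kappa+2\sqrt\varepsilon)^{1/2}$, which we take to be at most $1/2$. We first use the circuit to sample an approximation of $Z$ given $\tau$.

Order $U$ uniformly at random. After drawing the first $a$ coordinates, present them to the circuit as the results of step 3. Clip its estimate for the next node to $[\zeta,1-\zeta]$, and draw that coordinate with the clipped probability. Call the resulting law $R(\cdot\mid\tau)$.

Let $\epsilon_a$ be the circuit's expected error per node when $a$ nodes are tested in step 3. The average of $\epsilon_a$ is at most $\varepsilon$. Also $\Pr(X_i(4)=1\mid\mathcal I_4)=(1-\kappa)\Pr(Z_i=1\mid\mathcal I_4)$. When the earlier coordinates have their true law, the expected error for the next one, before clipping, is thus at most
$$\kappa+\min\big(1,\ \epsilon_am/(m-a)\big).$$
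Separating the stages with $m-a<\sqrt\varepsilon\,m$ shows that these errors sum to at most $\zeta^2m$.

If $q'$ is the clipped value of $q$, the relative entropy between Bernoulli laws with parameters $b$ and $q'$ is at most
$$\frac{(b-q')^2}{q'(1-q')}\le\frac{4|b-q|}{\zeta}+4\zeta.$$
The chain rule, and convexity over the order and the circuit's random bits, give
$$\mathbb E D\big(P_{Z\mid\tau}\,\|\,R(\cdot\mid\tau)\big)\le8\zeta m. \tag{9}$$

Given $y$, the inverter proceeds in three stages.

1. Guess $\Lambda$ by setting each bit to one independently with probability $\gamma$, and simulate $\tau$. If the guess is inconsistent, choose $\tau$ arbitrarily.
2. Draw $Z$ from $R(\cdot\mid\tau)$.
3. Read each $x_i$ from its $1$-node in the selected copy, and flip it independently with probability $\gamma$.

We bound the relative entropy of the true law of $(y,\tau,Z,x)$ with respect to the inverter's law by the chain rule. Put $\gamma'=\gamma\log(1/\gamma)$.

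The first stage contributes at most the expected negative logarithm of the probability of guessing the true $\Lambda$, which is $O(\gamma'n_0)$.

The second contributes the left side of (9) plus the conditional mutual information $I(Z;y\mid\tau)$. The latter is at most $H(y\mid\tau)=O(\gamma'n_0)$, because $\tau$ reports each $y_j$ with error probability $O(\gamma)$.

The third contributes at most the expected negative logarithm of the probability of outputting the true $x$. This is $O(\gamma'n_0)$, because good gadgets are read correctly.

The total is at most $O(\gamma'n_0)+8\zeta m$. Choose first $\gamma$, and then $\kappa$ and $\varepsilon$, so that it is at most $cn_0/2$. The event $f(x)=y$ has true probability one. By data processing, the inverter achieves it with probability at least $e^{-cn_0/2}$.

The inverter makes $m$ calls to the circuit and performs polynomially many other operations. Implementing its draws to precision $2^{-n_0^2}$, and fixing its random bits favorably, gives a circuit that succeeds with probability at least $e^{-cn_0}$. By (H), the filtering circuit has size at least $e^{cn_0/2}$ for large $n_0$. Since $n/n_0$ is bounded, Theorem 3 follows. ∎

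## V. Prediction and Rolling Horizon Control

We return to the bipartite case. Fix $r\in(0,1)$, and let $|X|$ be the number of infected nodes. For candidate rates $\vartheta$, let $\Phi_\vartheta(z)$ be the expectation of $|X(t+1)|-r|X(t)|$ given $Y(t)$ and $Z(t)=z$. The controller of [1] minimizes its current cost subject to $\int\Phi_\vartheta\,d\mu_t\le0$. We replace $\mu_t$ by the empirical law $\bar Q_t$ of $\lceil\varepsilon^{-2}\rceil$ independent outputs of the local filter, drawn with fresh random numbers at each time.

**Theorem 4 (Control with the Local Filter).** *Under the hypotheses of Theorem 2, the prediction error*
$$e_t=\sup_\vartheta\Big|\int\Phi_\vartheta\,d\bar Q_t-\int\Phi_\vartheta\,d\mu_t\Big|$$
*satisfies $\mathbb E e_t=O(\varepsilon m)$ for all $t$. Any policy that always selects admissible rates with $\int\Phi_\vartheta\,d\bar Q_t\le0$ achieves*
$$\mathbb E|X(t)|\le r^tn+\frac{O(\varepsilon m)}{1-r}.$$

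*Proof.* Apart from a constant, $\Phi_\vartheta$ is a sum of at most $(\Delta+1)m$ terms bounded by $N$ in absolute value. Each term depends on a fixed set of at most two counts, and each count occurs in at most $\Delta+1$ terms. Thus $\Phi_\vartheta$ is $O(1)$-Lipschitz, uniformly in $\vartheta$. Replacing $\mu_t$ by $Q_t$ changes its integral by $O(W(Q_t,\mu_t))$.

Replacing $Q_t$ by $\bar Q_t$ changes each term by at most a constant times the total variation distance between the corresponding marginals. That distance does not depend on $\vartheta$ and has mean $O(\varepsilon)$. Theorem 2 now gives the first claim.

The selected rates are conditionally independent of $Z(t)$ given $\mathcal I_t$. Hence $\mathbb E|X(t+1)|\le r\,\mathbb E|X(t)|+\mathbb E e_t$, and iteration proves the second claim. ∎

**Remark 2 (Cost of Control).** Rates that meet the exact constraint with slack $e_t$ also meet the approximate one. At each step, the approximate controller therefore pays no more than the exact controller would with its constraint tightened by $e_t$.

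## VI. Summary and Future Work

Under (A1)–(A3), approximate inference does not require the observers to eliminate every edge of the hidden moral graph. Eliminating its odd cycles suffices for a local filter whose average error is uniform in time and in the size of the network. Under (H), no such guarantee holds for three-colorable graphs.

Three questions remain open. The first is whether the cost can be made polynomial in $1/\varepsilon$. The second is whether the error can be bounded relative to the current prevalence, which would strengthen Theorem 4 from low prevalence to extinction. The third is whether a time-uniform bound holds for cells that are supercritical in isolation.
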